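\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\op}{\mathsf{op}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Minimax Time-Varying Model Averaging of Network\\ Vector Autoregressions with Many Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a time-varying multi-layer network vector autoregression (VAR) can be forecast at a given date, and propose a bandwidth-free model averaging method based on an estimator that attains this accuracy. With $N$ nodes, $T$ periods and a large number $d$ of predictors, a detectable coefficient change of $\ell_1$-size $v$ made $m$ periods ago adds a term of order $v\sqrt{\log d/(Nm)}$ to the minimax risk. We prove matching upper and lower bounds for every profile of changes with bounded total size. In particular, when $N=O(T^3)$, a model with Lipschitz time-varying coefficients can be forecast at the rate $\sqrt{\log d/(NT)}$ that is optimal for \emph{constant} coefficients. Kernel-based time-varying model averaging misses this rate by a power of $NT$, even when its candidate models, weights and bandwidth are chosen with hindsight. The upper bound needs no sparsity or eigenvalue condition, and yields an oracle inequality with leading constant one for any number of misspecified candidates. The main tool is a monotonicity formula that carries the in-sample accuracy of a weighted fused lasso to the end of the sample.
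\end{abstract}

\section{Introduction}

The network VAR of \citet{Zhu17} describes a large panel of time series with a few coefficients, by letting each node respond to the lagged average of its neighbours. Economic units are usually connected in several ways, so recent models include several adjacency matrices, or layers \citep{BCM25,LSW26}. The number of plausible layers grows quickly, because each source of links can be measured over different horizons and cut at different thresholds. The resulting predictors are often highly collinear, and their importance changes over time.

Model averaging \citep{H07} is a natural response to this uncertainty. \citet{S21,S23} let the averaging weights vary over time by localizing the criterion with a kernel. \citet{LSW26} develop this approach for multi-layer network VARs. Their penalized time-varying model averaging (PTVMA) fits each candidate by local linear smoothing and selects the weights on a window of the same length. They prove its out-of-sample asymptotic optimality with slowly diverging numbers of predictors and candidates. This theory compares PTVMA with other combinations of the same kernel estimates. It leaves open how well the system can be forecast by any method, and how much accuracy is necessarily lost to time variation.

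For constant coefficients the answer is known. With $NT$ observations, the minimax cost of learning the best convex combination of $d\gg\sqrt{NT}$ predictors is of order $\sqrt{\log d/(NT)}$ \citep{JN00,T03,RWY11}; see \citet{P26} for Mallows-type averaging. Under drift, the usual remedy is to choose a window or a sequence of observation weights \citep{MU23,HW25,BN26}. For Lipschitz coefficients, a window of relative length $h$ gives an error of about $(NTh)^{-1/2}+h^2$, which is at best $(NT)^{-2/5}$. This suggests that time variation must slow the rate.

In this paper, we show that it does not. Let $v_m$ bound the $\ell_1$-size of the coefficient change made $m$ periods before the forecast date, and let $V_m=v_0+\cdots+v_m$. When $d\ge(NT)^{1/2+\varepsilon}$, we prove that the minimax out-of-sample risk is of order
\begin{equation}\label{intro}
\sum_{m=0}^T v_m\min\Big\{V_m,\ \sqrt{\frac{\log d}{Nm}}\Big\}.
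\end{equation}
The formula covers smooth drift, structural breaks and any mixture of the two, and one convex program attains it without knowing the profile $(v_m)$. Since $x^{-1/2}$ is integrable at zero, Lipschitz drift gives $\sqrt{\log d/(NT)}+T^{-2}$. The second term is only the cost of the change that occurs after the sample ends. For smaller $d$ and well-conditioned predictors we obtain the minimax risk up to a logarithmic factor. Under Lipschitz drift it is $d^{1/3}(NT)^{-2/3}+T^{-2}$, whereas the usual bias--variance calculation gives $(d/(NT))^{2/3}$. We then convert the estimator into weights on any list of candidate forecasts.

We also prove that kernel-based averaging cannot attain these rates. Its window must be short enough to follow the fastest-moving coefficient, and every other coefficient is then estimated from that short window. Convex weights can shrink these estimates but cannot recover the discarded information. The gap remains polynomial for every finite degree of smoothness.

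Our estimator is a fused lasso \citep{Tib05} whose penalty grows with the square root of the age of a change. Similar weights are used by \citet{AGG15} for counting processes, and \citet{SS17} give in-sample prediction bounds for fused lasso VARs. Pointwise bounds are available for scalar sequences, for the fused lasso \citep{ZC23} and for wavelet thresholding at the last observation \citep{B25}. Such scalar results can be applied coordinatewise to orthogonal predictors, but they do not cover collinear predictors whose second moments move with the coefficients. For a single break, the summand in \eqref{intro} is the adaptation cost known from transfer learning \citep{Ba21,LCL22,GLX26}. Results on losses accumulated over time \citep{GRS15,BW22}, in the latter of which the factor $d^{1/3}$ also appears, do not control the forecast made at a given date. To our knowledge, the characterization \eqref{intro}, the lower bound for kernel-based averaging and the monotonicity formula in Lemma \ref{mono} are new.

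Section \ref{sec2} sets out the model and the method. Section \ref{sec3} gives the upper and lower bounds, Section \ref{sec4} treats kernel-based averaging, and Section \ref{sec5} concludes. The proofs are in the appendix.

\section{Model and methodology}\label{sec2}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for vector norms, and $\|\cdot\|_\op$, $\|\cdot\|_{\sf F}$ and $|\cdot|_{\max}$ for the operator, Frobenius and entrywise maximum norms of a matrix. The relation $A\preceq B$ means that $B-A$ is positive semi-definite.

\subsection{Time-varying multi-layer network VAR}

Let $W_1,\ldots,W_K$ be observed $N\times N$ row-normalized adjacency matrices, with a zero row for any node that follows nobody. Consider
\begin{equation}\label{model}
Y_t=\sum_{k=1}^K\beta_{tk}W_kY_{t-1}+\sum_{p=1}^P\alpha_{tp}Y_{t-p}+\sum_{q=1}^Q\gamma_{tq}x_{t,q}+\epsilon_t=:Z_t\theta_t+\epsilon_t ,
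\end{equation}
where $x_{t,q}\in\mathbb R^N$ are exogenous predictors and $d=K+P+Q$. The process $Y_t$ is adapted to a filtration $(\mathcal F_t)$, and the $N\times d$ matrix $Z_t$ is $\mathcal F_{t-1}$-measurable. We observe $(Y_t,Z_t)$ for $1\le t\le T$ together with $Z_{T+1}$, and wish to forecast $\mu=Z_{T+1}\theta_{T+1}$.

We describe time variation by a \emph{drift profile} $v=(v_0,\ldots,v_T)$ of non-negative numbers. With the convention $\theta_0=0$, let
\[
\Theta(v)=\big\{(\theta_t)_{t=1}^{T+1}:\ \|\theta_{T+1-m}-\theta_{T-m}\|_1\le v_m,\ 0\le m\le T\big\},\qquad V_m=\sum_{j=0}^mv_j .
\]
We call $m$ the age of a change. Thus $v_T$ bounds the initial coefficients and $v_0$ bounds the out-of-sample change. The $\ell_1$-norm is the natural one for this model. The usual stability condition for row-normalized layers is $\sum_k|\beta_{tk}|+\sum_p|\alpha_{tp}|<1$, and $\|\beta_t-\beta_{t-1}\|_1$ measures how much spillover weight is reallocated among the layers.

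Let $G_t=N^{-1}\E[Z_t^\top Z_t]$. For a coefficient estimate $\check\theta$ and a forecast $\check\mu$, define the out-of-sample risk and the realized loss by
\[
R(\check\theta)=(\check\theta-\theta_{T+1})^\top G_{T+1}(\check\theta-\theta_{T+1}),\qquad L(\check\mu)=N^{-1}\|\check\mu-\mu\|^2 .
\]
The first averages over the predictors with the estimate held fixed. The second is the excess conditional mean squared forecast error per node when $\E[\epsilon_{T+1}\mid\mathcal F_T]=0$.

\subsection{Age-weighted model averaging}

Let $\ell=\log(dNT)$, which we assume is at least one, and put
\[
\zeta_m=\max\Big\{\sqrt{\frac{\ell}{Nm}},\ \frac{\ell}{Nm}\Big\}\quad(m\ge1),\qquad\zeta_0=\infty .
\]
Note that $\zeta_m$ is decreasing and $m\zeta_m$ is non-decreasing. Fix an integer $0\le g\le T/3$ and let $T'=T-g$. We take $g=0$ when the criterion is $R$. For $L$ we take $g$ of order $\ell$, which separates the estimate from $Z_{T+1}$.

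First, let $(\wh\theta_1,\ldots,\wh\theta_{T'})$ be any minimizer of
\begin{equation}\label{est}
\frac1{2N}\sum_{t=1}^{T'}\|Y_t-Z_t\vartheta_t\|^2+\lambda\sum_{m=1}^{T'}m\zeta_m\|\vartheta_{T'+1-m}-\vartheta_{T'-m}\|_1,\qquad\vartheta_0=0,
\end{equation}
where $\lambda$ is a constant. This is a lasso in the increments of the path. Put $\wh\theta=\wh\theta_{T'}$ and $\wt\mu=Z_{T+1}\wh\theta$. The forecast $\wt\mu$ is itself a signed combination of the $d$ single-predictor models.

Second, suppose that candidate forecasts $\wh\mu^{(1)},\ldots,\wh\mu^{(M)}$ are to be combined. They may be any functions of the data, including the local linear forecasts of \citet{LSW26}. With $\mathcal W$ the unit simplex and $\wh\mu(w)=\sum_jw_j\wh\mu^{(j)}$, the \emph{age-weighted model averaging} (AWMA) weights are
\begin{equation}\label{weights}
\wh w\in\arg\min_{w\in\mathcal W}\|\wt\mu-\wh\mu(w)\|^2 .
\end{equation}
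Neither step uses a kernel, a bandwidth or the profile $v$.

\section{Out-of-sample theory}\label{sec3}

Section \ref{sec31} gives finite-sample upper bounds, and Section \ref{sec32} shows that they cannot be improved. The rates are
\begin{align*}
\Psi(v)&=\sum_{m=0}^Tv_m\min(V_m,\zeta_m),\\
\Psi_d(v)&=\Psi(v)\wedge\min_{1\le n\le T}\Big\{\frac{d\ell}{Nn}+\sum_{m<n}v_m\min(V_m,\zeta_m)\Big\}.
\end{align*}

\subsection{Upper bounds and asymptotic optimality}\label{sec31}

The following assumptions involve a constant $\kappa\ge1$.

\begin{assumption}\label{a1}
(i) The coefficient path lies in $\Theta(v)$ with $V_T\le\kappa$, and $|G_t|_{\max}\le\kappa$ for all $t$.

(ii) The event $\mathcal E$ that, for every $1\le m\le T'$,
\[
\Big\|\frac1N\sum_{t=T'+1-m}^{T'}Z_t^\top\epsilon_t\Big\|_\infty\vee\Big|\sum_{t=T'+1-m}^{T'}\Big(\frac1NZ_t^\top Z_t-G_t\Big)\Big|_{\max}\le\kappa m\zeta_m
\]
has probability at least $1-(NT)^{-1}$.
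\end{assumption}

\begin{assumption}\label{a2}
There are $\tau_t\ge0$ with $\sum_{t=1}^T\tau_t\le\kappa$ and $G_{t+1}\preceq e^{\tau_t}G_t$ for $1\le t\le T$.
\end{assumption}

\begin{assumption}\label{a3}
There is a random variable $\Upsilon\ge0$ with $\E\Upsilon\le\kappa/(NT)$ such that, for all $x\in\mathbb R^d$,
\[
\E\big[N^{-1}\|Z_{T+1}x\|^2\mid\mathcal F_{T'}\big]\le\kappa\,x^\top G_{T+1}x+\Upsilon\|x\|_1^2 .
\]
\end{assumption}

These assumptions follow from primitive conditions that place no restriction on $K$, $Q$ or the overlap between layers.

\begin{proposition}\label{prop}
Let $P$ be fixed, let the path lie in $\Theta(v)$ with $V_T\le\kappa_0$, and let $\rho<1$. Suppose that:
\begin{itemize}
\item[(a)] $\|W_k\|_\op\le\kappa_0$ and $\|\sum_k\beta_{tk}W_k\|_\op+\sum_p|\alpha_{tp}|\le\rho$;
\item[(b)] $\epsilon_t=B_tu_t$, where $B_t$ is non-random, $\|B_t\|_\op\vee\|B_t^{-1}\|_\op\le\kappa_0$ and $\sum_t\|B_{t+1}-B_t\|_\op\le\kappa_0$;
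\item[(c)] $x_{t,q}=C_q\xi_{t-1}$ with $\|C_q\|_\op\le\kappa_0$, where $\xi_t=A\xi_{t-1}+u_t'$ has any dimension and $\|A\|_\op\le\rho$;
\item[(d)] all coordinates of $(u_t,u_t')_t$ are independent with mean zero, variance one and sub-Gaussian norm at most $\kappa_0$, they generate $(\mathcal F_t)$, and the system starts from zero at date $-(P\vee1)$ with $\theta_t=0$ for $t\le0$.
\end{itemize}
Then Assumptions \ref{a1} and \ref{a2} hold for every $g$, and Assumption \ref{a3} holds for $g\ge C\ell$. The constants $\kappa$ and $C$ depend only on $(\kappa_0,\rho,P)$.
\end{proposition}

\begin{remark}
Assumption \ref{a1}(ii) is an entrywise counterpart of Assumption 3(ii) in \citet{LSW26}. It does not require $Z_t\theta_t$ to be the conditional mean, so $\theta_t$ may also be the coefficient of a best linear predictor. Assumption \ref{a2} replaces their Assumption 4(iv), and it allows breaks and singular $G_t$. The norm bound on $W_k$ in (a) holds when the column sums are bounded. Non-random covariates such as an intercept are allowed by the assumptions but are not covered by Proposition \ref{prop}. With such covariates, Assumption \ref{a2} holds whenever $\lambda_{\min}(G_t)$ is bounded below and $\sum_t\|G_{t+1}-G_t\|_\op$ is bounded.
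\end{remark}

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. There is $\lambda_0=\lambda_0(\kappa)$ such that, for $\lambda\ge\lambda_0$ and on the event $\mathcal E$,
\[
R(\wh\theta)\le C\big\{\Psi(v)+V_{3g}^2\big\},
\]
where $C$ depends only on $\kappa$ and $\lambda$. In particular, $R(\wh\theta)\le C\Psi(v)$ when $g=0$.
\end{theorem}

The same estimator does better when the predictors are few and well conditioned.

\begin{theorem}\label{t2}
If in addition $\lambda_{\min}(G_t)\ge\kappa^{-1}$ for all $t$, then Theorem \ref{t1} holds with $\Psi_d(v)$ in place of $\Psi(v)$.
\end{theorem}

\begin{remark}\label{lip}
For Lipschitz coefficients we have $v_T\asymp1$ and $v_m\asymp1/T$ for $m<T$. If $\ell\le NT$, direct calculation gives
\begin{equation}\label{liprate}
\Psi(v)\asymp\sqrt{\frac{\ell}{NT}}+\frac1{T^2},\qquad
\Psi_d(v)\asymp\min\Big\{d^{1/3}\Big(\frac{\ell}{NT}\Big)^{2/3},\sqrt{\frac{\ell}{NT}}\Big\}+\frac1{T^2}.
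\end{equation}
The first relation uses $\sum_{m\le n}m^{-1/2}\le2\sqrt n$. In the second, the best $n$ is of order $(dT)^{2/3}(\ell/N)^{1/3}$, truncated to $[1,T]$. Constant coefficients give $\Psi(v)\asymp\sqrt{\ell/(NT)}$, so smooth drift leaves the order of $\Psi$ unchanged when $N=O(T^3\ell)$. For $g\asymp\ell$, the term $V_{3g}^2\asymp\ell^2/T^2$ is dominated by $\sqrt{\ell/(NT)}$ when $N\ell^3=O(T^3)$.
\end{remark}

We next turn to the realized loss and the weights. Let $w^*$ minimize $L(\wh\mu(w))$ over $\mathcal W$, so that $w^*$ is the best weight vector in hindsight.

\begin{theorem}\label{t3}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $\lambda\ge\lambda_0$. For any $M$ and any candidate forecasts,
\begin{equation}\label{oracle}
L(\wh\mu(\wh w))\le\min_{w\in\mathcal W}L(\wh\mu(w))+L(\wt\mu),\qquad\frac1N\|\wh\mu(\wh w)-\wh\mu(w^*)\|^2\le L(\wt\mu),
\end{equation}
and $\E[L(\wt\mu)1_{\mathcal E}]\le C\{\Psi(v)+V_{3g}^2\}$. Under the additional condition of Theorem \ref{t2}, $\Psi$ may be replaced by $\Psi_d$.
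\end{theorem}

\begin{remark}
AWMA is therefore asymptotically optimal, in the sense that $L(\wh\mu(\wh w))/L(\wh\mu(w^*))\to1$ in probability, whenever the oracle loss dominates $\Psi(v)+V_{3g}^2$. There is no condition on $M$, and $d$ enters only through its logarithm. The corresponding result for the expected risk of PTVMA \citep[Theorem 3.4]{LSW26} requires the oracle risk per node to dominate $d\{M(NTh)^{-1/2}+h\}$, which is at least of order $dM^{2/3}(NT)^{-1/3}$.
\end{remark}

\subsection{Minimax lower bounds}\label{sec32}

\begin{assumption}\label{a4}
We have $V_T\le\kappa$. For every path in $\Theta(v)$, $\epsilon_t$ is $\mathsf N(0,I_N)$ given $\mathcal F_{t-1}$, and $\kappa^{-1}I\preceq G_t\preceq\kappa I$. The law of the initial values and the conditional law of the exogenous predictors given the past do not depend on the path.
\end{assumption}

By the proof of Proposition \ref{prop}, the eigenvalue bounds hold for edge-disjoint regular layers of bounded degree when $Q=0$ and $V_T\le\rho<1$. They also hold in the following two designs.

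\begin{example}\label{ex}
Let the errors be independent $\mathsf N(0,I_N)$ vectors and $Y_0=\epsilon_0$.

(a) Let $N=2p$ and $d=K\le p$, so that there are only network predictors. The first $p$ nodes follow nobody. In layer $k$, node $p+i$ follows node $i+k$ modulo $p$. Then $G_t=I/2$.

(b) Let $d=Q$, and let the entries of all the $x_{t,q}$ be independent standard normal variables, independent of the errors. Then $G_t=I$, and $(N,T,d)$ are unrestricted.
\end{example}

\begin{theorem}\label{t4}
Suppose that Assumption \ref{a4} holds, and let $\check\theta$ range over all estimators.

(i) If $d\ge(NT)^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$ and $NT$ is large enough, then for some $c=c(\kappa,\varepsilon)>0$,
\[
\inf_{\check\theta}\sup_{\Theta(v)}\P\big\{R(\check\theta)\ge c\Psi(v)\big\}\ge1/7 .
\]

(ii) For every $(N,T,d)$, the same bound holds with $c(\kappa)\ell^{-3/2}\Psi_d(v)$ in place of $c\Psi(v)$.

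(iii) In Example \ref{ex}, both bounds also hold for the realized loss $L(\check\mu)$ of any forecast, with probability $1/168$ in place of $1/7$.
\end{theorem}

\begin{remark}
Theorems \ref{t1} and \ref{t4}(i) show that $\Psi(v)$, which has the order of \eqref{intro}, is the exact minimax rate for every profile. Theorems \ref{t2} and \ref{t4}(ii) give the rate for every $d$ up to the factor $\ell^{3/2}$. If the candidates are the columns of $\pm\kappa Z_{T+1}$, the oracle loss is zero. Part (iii) then shows that the term $\Psi(v)$ in Theorem \ref{t3} is unavoidable for any weight selection rule when $d$ is large.
\end{remark}

\section{Comparison with kernel-based model averaging}\label{sec4}

Consider Example \ref{ex}(a). For $S\subseteq\{1,\ldots,K\}$, let $\wh\theta^{S,h}$ be the local polynomial estimate at date $T$ in the candidate model with layers $S$, extended by zeros outside $S$. The polynomial order is fixed and the bandwidth is $h$. The kernel $\mathcal K$ is continuous on $[-1,1]$, positive on $(-1,1)$ and zero outside $[-1,1]$. Let $\mathcal C_h$ be the convex hull of all the forecasts $Z_{T+1}\wh\theta^{S,h}$. The PTVMA forecast belongs to $\mathcal C_h$, whatever its candidate set and penalty. We allow all bandwidths in
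\[
\mathcal H=\{h\le1:\ Th\text{ is an integer},\ Th\ge b_0,\ NTh\ge K^2\},
\]
where the constant $b_0$ depends only on the kernel and the polynomial order. The last restriction is weaker than Assumption 2(ii) of \citet{LSW26}, which requires $K^2=o(NTh)$.

\begin{theorem}\label{t5}
Fix an integer $s\ge1$ and $0<\nu\le2s/(4s+1)$. In Example \ref{ex}(a), let $N=T\to\infty$ and $K=\lfloor(NT)^\nu\rfloor$. There is a coefficient path with $\|\theta_t\|_1\le1/2$, whose derivatives of orders $0,\ldots,s-1$ in rescaled time are Lipschitz in $\ell_1$ with constant $s!/4$, such that, with probability tending to one,
\[
\inf_{h\in\mathcal H}\ \inf_{\check\mu\in\mathcal C_h}L(\check\mu)\ge c\Big(\frac K{NT}\Big)^{2s/(2s+1)} .
\]
\end{theorem}

\begin{remark}
Both infima are taken after seeing $\mu$, so the bound applies to every rule for choosing the weights and the bandwidth. On the same path, Theorem \ref{t3} and \eqref{liprate} give $L(\wt\mu)=O_P(K^{1/3}(\ell/(NT))^{2/3})$. For $s=1$, kernel-based averaging therefore loses a factor $K^{1/3}\ell^{-2/3}$. At $\nu=2/5$ the two rates are $(NT)^{-2/5}$ and $(NT)^{-8/15}\ell^{2/3}$. For any $s$, the choice $\nu=2s/(4s+1)$ gives a loss of order at least $(NT)^{-2s/(4s+1)}$, which exceeds $\sqrt{\ell/(NT)}$ by a power of $NT$. Adding $\wt\mu$ to the list of candidates removes the gap.
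\end{remark}

\section{Conclusion}\label{sec5}

We have characterized the minimax risk of forecasting a time-varying multi-layer network VAR in terms of the size and age of its coefficient changes. With many layers, smooth time variation does not slow the rate, and the loss incurred by kernel-based averaging comes from using one window for all layers. The age-weighted criterion attains the minimax rate and gives asymptotically optimal weights for any number of candidates. Three questions remain. The constant $\lambda_0$ from our proof is conservative, and we have not studied a data-driven choice. Our primitive conditions exclude dominant hubs and strong common factors. Finally, we do not know whether the term $V_{3g}^2$ can be removed from the bound on the realized loss.

\appendix
\section{Proofs of theorems}

Below, $c$ and $C$ are positive constants that do not depend on $(N,T,d,M,v)$. We use the Hanson--Wright inequality \citep{RV13}: if $u$ has independent centred coordinates with bounded sub-Gaussian norms, then
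\begin{equation}\label{hw}
\P\big\{|u^\top Hu-\E u^\top Hu|>C(\|H\|_{\sf F}\sqrt x+\|H\|_\op x)\big\}\le2e^{-x},\qquad x>0 .
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
We may take $P\ge1$. The state $\mathcal S_t=(Y_t^\top,\ldots,Y_{t-P+1}^\top,\xi_t^\top)^\top$ satisfies $\mathcal S_t=F_t\mathcal S_{t-1}+e_t$, where $e_t=(\epsilon_t^\top,0,\ldots,0,u_t'^\top)^\top$ and $\|F_t-F_{t-1}\|_\op\le C\|\theta_t-\theta_{t-1}\|_1$. The $k$-th column of $Z_t$ is $L_k\mathcal S_{t-1}$, where $L_k$ has $N$ rows and $\|L_k\|_\op\le C$. Without innovations, we have $\|\xi_t\|\le\rho\|\xi_{t-1}\|$ and $\|Y_t\|\le\rho\max_p\|Y_{t-p}\|+\kappa_0^2\|\xi_{t-1}\|$. Hence, for some $\rho_1<1$,
\begin{equation}\label{stab}
\|F_t\cdots F_{t-j+1}\|_\op\le C\rho_1^j .
\end{equation}
So $\Sigma_t=\mathrm{Var}(\mathcal S_t)\preceq CI$ and $|G_t|_{\max}\le C$.

By \eqref{stab}, a column of $Z_t$ stacked over $m$ dates is the image of the innovation vector under a matrix with $Nm$ rows and bounded operator norm. The same holds for $\epsilon_t$. Each entry in Assumption \ref{a1}(ii) is therefore $N^{-1}$ times a centred quadratic form with $\|H\|_\op\le C$ and $\|H\|_{\sf F}^2\le CNm$. Applying \eqref{hw} with $x=4\ell+2$ to the at most $2d^2T$ entries proves Assumption \ref{a1}.

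Next, $\Sigma_t\succeq cI$ for $t\ge0$. To see this, condition on $\mathcal F_{t-P}$ and $u'_{t-P+1},\ldots,u'_{t-1}$. Then $(\epsilon_{t-P+1},\ldots,\epsilon_t,u_t')$ has variance at least $cI$ and is an invertible affine function of $\mathcal S_t$ with bounded linear part. Differencing $\Sigma_t=F_t\Sigma_{t-1}F_t^\top+\mathrm{Var}(e_t)$ gives, for $t\ge2$,
\[
\Sigma_t-\Sigma_{t-1}=F_t(\Sigma_{t-1}-\Sigma_{t-2})F_t^\top+\Xi_t,
\]
where $\|\Xi_t\|_\op\le C(\|\theta_t-\theta_{t-1}\|_1+\|B_t-B_{t-1}\|_\op)$. Iterating and using \eqref{stab}, we get $\sum_{t\ge1}\|\Sigma_t-\Sigma_{t-1}\|_\op\le C$. Thus $\Sigma_t\preceq e^{\tau_t}\Sigma_{t-1}$ with $\sum_t\tau_t\le C$. With $L_x=\sum_kx_kL_k$, we have $x^\top G_tx=N^{-1}\mathrm{tr}(L_x\Sigma_{t-1}L_x^\top)$, and Assumption \ref{a2} follows.

Finally, $\mathcal S_T=\Phi\mathcal S_{T'}+e$, where $\|\Phi\|_\op\le C\rho_1^g$ and $e$ is centred and independent of $\mathcal F_{T'}$, with variance at most $\Sigma_T$. Assumption \ref{a3} holds with $\Upsilon=\max_kN^{-1}\|L_k\Phi\mathcal S_{T'}\|^2$, because $\E\Upsilon\le Cd\rho_1^{2g}$.
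\end{proof}

The next lemma is the key step. It shows that the average squared error over the last $n$ dates is non-decreasing in $n$ after a correction, and the first-order conditions of \eqref{est} control that correction.

\begin{lemma}[Monotonicity formula]\label{mono}
Let $G_1,\ldots,G_T$ be positive semi-definite with $G_m\preceq e^{\tau_m}G_{m+1}$, where $\tau_m\ge0$ and $\sum_m\tau_m\le\kappa$. Put $\Gamma=\exp(2\kappa e^\kappa)$. There is a decreasing sequence with $c_1=1$ and $1/m\le c_m\le\Gamma/m$ for which the following holds. For any vectors $\delta_1,\ldots,\delta_T$ and $\delta_{T+1}=0$, define
\[
S_m=\sum_{j\le m}G_j\delta_j,\qquad E_m=\sum_{j\le m}\delta_j^\top G_j\delta_j,\qquad\chi_m=(\delta_m-\delta_{m+1})^\top S_m .
\]
Then $\mathcal M_n=c_nE_n+2\sum_{m\le n}(c_m-c_n)\chi_m$ is non-decreasing in $n$, and
\begin{equation}\label{cons}
c_nE_n\le2\sum_{m=1}^Tc_{m\vee n}\chi_m,\qquad1\le n\le T .
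\end{equation}
\end{lemma}

\begin{proof}
Let $H_m=\sum_{j\le m}G_j$ and $b_m=e^\kappa m^{-1}\sum_{i\le m}i\tau_i$. Since $e^x\le1+e^\kappa x$ on $[0,\kappa]$,
\[
H_m\preceq\sum_{j\le m}e^{\tau_j+\cdots+\tau_m}G_{m+1}\preceq m(1+b_m)G_{m+1}.
\]
Define $c_m/c_{m+1}=1+1/\{m(1+b_m)\}$, so that
\begin{equation}\label{clock}
(c_m-c_{m+1})H_m\preceq c_{m+1}G_{m+1}.
\end{equation}
The ratio $(m+1)c_{m+1}/(mc_m)$ lies in $[1,1+b_m/m]$. Moreover,
\[
\sum_mb_m/m\le e^\kappa\sum_ii\tau_i\sum_{m\ge i}m^{-2}\le2\kappa e^\kappa .
\]
Hence $1\le mc_m\le\Gamma$.

Summation by parts gives
\begin{equation}\label{abel}
\sum_{m\le n}\chi_m=E_n-\delta_{n+1}^\top S_n .
\end{equation}
It follows that
\begin{align*}
\mathcal M_{n+1}-\mathcal M_n&=c_{n+1}\delta_{n+1}^\top G_{n+1}\delta_{n+1}-(c_n-c_{n+1})\Big(E_n-2\sum_{m\le n}\chi_m\Big)\\
&=c_{n+1}\delta_{n+1}^\top G_{n+1}\delta_{n+1}-(c_n-c_{n+1})\big(2\delta_{n+1}^\top S_n-E_n\big).
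\end{align*}
The last bracket equals $\delta_{n+1}^\top H_n\delta_{n+1}-\sum_{j\le n}(\delta_j-\delta_{n+1})^\top G_j(\delta_j-\delta_{n+1})$, which is at most $\delta_{n+1}^\top H_n\delta_{n+1}$. By \eqref{clock}, $\mathcal M_{n+1}\ge\mathcal M_n$. Taking $n=T$ in \eqref{abel} gives $\mathcal M_T=2\sum_mc_m\chi_m-c_TE_T$. Thus $\mathcal M_n\le2\sum_mc_m\chi_m$, which is \eqref{cons}.
\end{proof}

From here to the end of the proof of Theorem \ref{t2}, we first take $g=0$ and let subscripts count \emph{age}. Thus $Y_m,Z_m,\epsilon_m,G_m,\theta_m,\wh\theta_m$ denote the objects dated $T+1-m$. The target is $\theta_0$, the estimate is $\wh\theta_1$, and $\theta_{T+1}=\wh\theta_{T+1}=0$. Assumption \ref{a2} becomes the hypothesis of Lemma \ref{mono}. Write
\[
\Delta\theta_m=\theta_m-\theta_{m+1},\qquad\wh v_m=\|\Delta\wh\theta_m\|_1,\qquad\wh V=\sum_{m=1}^T\wh v_m,\qquad p_m=\lambda m\zeta_m .
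\]
Let $J$ be the first $m\ge1$ with $V_m>\kappa\zeta_m$, and let $J=T+1$ if there is none. For $1\le I\le J$, we compare the estimate with the path that stops moving at age $I$:
\[
\wt\theta_m=\theta_{m\vee I},\qquad\delta_m=\wh\theta_m-\wt\theta_m,\qquad\wt v_m=v_m1\{m\ge I\}.
\]
Since $V_m^2-V_{m-1}^2\le2v_mV_m$, and $V_m\le\kappa\zeta_m$ for $m<J$,
\[
\|\wt\theta_1-\theta_0\|_1^2\le V_{I-1}^2\le2\kappa\sum_{m<I}v_m\min(V_m,\zeta_m).
\]
Using $G_0\preceq e^\kappa G_1$ and $|G_0|_{\max}\le\kappa$, we obtain
\begin{equation}\label{split}
R(\wh\theta)\le2e^\kappa E_1+4\kappa^2\sum_{m<I}v_m\min(V_m,\zeta_m).
\end{equation}

\begin{lemma}\label{kkt}
Let $\lambda\ge\lambda_0=20\Gamma\kappa^2$. On $\mathcal E$, every minimizer of \eqref{est} satisfies $\wh V\le6\Gamma V_T$ and, for all $1\le I\le J$ and all $m$,
\begin{equation}\label{foc}
\|S_m\|_\infty\le\tfrac32p_m,\qquad\chi_m\le\tfrac12p_m(3\wt v_m-\wh v_m).
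\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1. We prove \eqref{foc} for a minimizer with $\wh V\le6\Gamma\kappa+1$.} Let
\[
r_m=N^{-1}\sum_{j\le m}Z_j^\top(Y_j-Z_j\wh\theta_j),\qquad D_m=\sum_{j\le m}(N^{-1}Z_j^\top Z_j-G_j).
\]
The first-order conditions in the increments are $\|r_m\|_\infty\le p_m$ and $r_m^\top\Delta\wh\theta_m=p_m\wh v_m$. Substituting the model gives
\[
r_m+S_m=\frac1N\sum_{j\le m}Z_j^\top\epsilon_j-\sum_{j=1}^TD_{j\wedge m}(\Delta\wh\theta_j-\Delta\theta_j)-\sum_{j\le m}G_j(\wt\theta_j-\theta_j).
\]
On $\mathcal E$, the first two terms have sup-norm at most $\kappa m\zeta_m$ and $\kappa m\zeta_m(\wh V+V_T)$. The third vanishes if $I=1$. Otherwise its sup-norm is at most
\[
\kappa\{m\wedge(I-1)\}V_{I-1}\le\kappa^2\{m\wedge(I-1)\}\zeta_{I-1}\le\kappa^2m\zeta_m,
\]
by the monotonicity of $\zeta_m$ and $m\zeta_m$. Thus $\|r_m+S_m\|_\infty\le10\Gamma\kappa^2m\zeta_m\le p_m/2$. Hence $\|S_m\|_\infty\le3p_m/2$ and $S_m^\top\Delta\wh\theta_m\le-p_m\wh v_m/2$. Since $\|\Delta\wt\theta_m\|_1\le\wt v_m$, \eqref{foc} follows.

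\emph{Step 2. Such a minimizer satisfies $\wh V\le6\Gamma V_T$.} Take $I=J$. As $E_n\ge0$, \eqref{cons} and \eqref{foc} give $\sum_mc_{m\vee n}p_m\wh v_m\le3\sum_mc_{m\vee n}p_m\wt v_m$. Therefore
\begin{equation}\label{tail}
\sum_{m\ge n}\zeta_m\wh v_m\le3\Gamma\Big(\sum_{m\ge n}\zeta_m\wt v_m+\frac1n\sum_{m<n}m\zeta_m\wt v_m\Big).
\end{equation}
Put $\pi_n=\zeta_n^{-1}-\zeta_{n-1}^{-1}\ge0$, so that $\sum_{n\le m}\pi_n=\zeta_m^{-1}$. If $\wt v_m>0$, then $\kappa\zeta_m<V_m\le\kappa$, so $\zeta_n=\sqrt{\ell/(Nn)}$ for all $n\ge m$. For such $m$,
\[
\sum_{n>m}\frac{\pi_n}n\le\sqrt{\frac N\ell}\sum_{n>m}\Big(\frac1{\sqrt{n-1}}-\frac1{\sqrt n}\Big)\le\frac1{m\zeta_m}.
\]
Multiplying \eqref{tail} by $\pi_n$ and summing over $n$ gives $\wh V\le6\Gamma V_T\le6\Gamma\kappa$.

\emph{Step 3. Every minimizer is of this kind.} Steps 1 and 2 apply at each penalty level $\lambda'\ge\lambda_0$. So no minimizer at any such level has $\wh V\in(6\Gamma\kappa,6\Gamma\kappa+1]$. The minimizers at a given level form a non-empty convex set, so they all lie below this interval or all lie above it. This splits $[\lambda_0,\infty)$ into two disjoint sets of levels. Both sets are closed, because minimizers are bounded uniformly in $\lambda'\ge\lambda_0$ and limits of minimizers are minimizers. The zero path is a minimizer for large $\lambda'$, so the first set is not empty. By connectedness it is all of $[\lambda_0,\infty)$.
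\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
Let $g=0$ and $I=J$. By \eqref{cons} with $n=1$ and by \eqref{foc},
\[
E_1\le3\sum_mc_mp_m\wt v_m\le3\Gamma\lambda\sum_{m\ge J}v_m\zeta_m .
\]
For $m\ge J$ we have $\zeta_m=\min(V_m,\zeta_m)$. Hence \eqref{split} gives $R(\wh\theta)\le C\Psi(v)$.

For $g>0$, apply the same argument to the first $T'$ observations, keeping $\ell$ and the target unchanged. The profile becomes $v_0'=V_g$ and $v_m'=v_{m+g}$, with partial sums $V_{m+g}$. The terms of $\Psi(v')$ with $m\le g$ add up to at most $V_{2g}^2$. For $m>g$ we have $\zeta_m\le2\zeta_{m+g}$. Thus $\Psi(v')\le V_{2g}^2+2\Psi(v)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
Let $g=0$ and fix $1\le n\le T$. If $\ell>Nn$, the required bound follows from Theorem \ref{t1}, since $\Psi(v)\le\kappa^2$. Assume $\ell\le Nn$, take $I=J\wedge n$, and put
\[
U=\tfrac32\sum_{m<n}p_m\wt v_m,\qquad D=\tfrac94\kappa dp_n^2 .
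\]
By \eqref{abel}, $E_j=\delta_j^\top S_j+\sum_{m<j}\chi_m$. The eigenvalue condition gives $\|\delta_j\|^2\le\kappa(E_j-E_{j-1})$, with $E_0=0$. Together with \eqref{foc}, this yields
\begin{equation}\label{ric}
E_j-U\le\{D(E_j-E_{j-1})\}^{1/2},\qquad j\le n .
\end{equation}
If $n=1$, then $E_1\le D\le Cd\ell/N$. If $n\ge2$, let $n_0=\lfloor n/2\rfloor$ and $y_j=E_j-U$. When $y_{n_0}>0$, \eqref{ric} gives $y_j-y_{j-1}\ge y_jy_{j-1}/D$, that is, $y_{j-1}^{-1}-y_j^{-1}\ge D^{-1}$ for $n_0<j\le n$. Summing shows that $y_{n_0}\le2D/n$. So $E_{n_0}\le U+2D/n$ in all cases, and Lemma \ref{mono} gives
\[
E_1=\mathcal M_1\le\mathcal M_{n_0}\le\frac{\Gamma}{n_0}\Big(U+\frac{2D}n\Big)+3\sum_{m<n_0}c_mp_m\wt v_m\le C\Big(\frac{d\ell}{Nn}+\sum_{J\le m<n}v_m\zeta_m\Big).
\]
With \eqref{split}, this proves the theorem for $g=0$.

For $g>0$, use the profile $v'$ from the previous proof. If $n>2g$, apply the bound with $n-g\ge n/2$ in place of $n$ and compare terms as before. If $n\le2g$, apply it with $n$ itself; the sum over $m<n$ is then at most $V_{3g}^2$.
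\end{proof}

We now return to calendar time.

\begin{proof}[\bf Proof of Theorem \ref{t3}]
The vectors $a=\wh\mu(\wh w)$ and $b=\wh\mu(w^*)$ are the projections of $\wt\mu$ and $\mu$ onto the same closed convex set. Hence $\|a-b\|\le\|\wt\mu-\mu\|$ and $(\wt\mu-a)^\top(b-a)\le0$. The latter gives
\begin{align*}
\|\mu-a\|^2-\|\mu-b\|^2&=2(\mu-a)^\top(b-a)-\|b-a\|^2\\
&\le2(\mu-\wt\mu)^\top(b-a)-\|b-a\|^2\le\|\mu-\wt\mu\|^2 .
\end{align*}
This proves \eqref{oracle}. Both $\wh\theta$ and $\mathcal E$ are $\mathcal F_{T'}$-measurable, and $\|\wh\theta-\theta_{T+1}\|_1\le CV_T$ on $\mathcal E$ by Lemma \ref{kkt}. By Assumption \ref{a3},
\[
\E[L(\wt\mu)1_{\mathcal E}]\le\kappa\,\E[R(\wh\theta)1_{\mathcal E}]+CV_T^2/(NT).
\]
We have $\Psi(v)\ge\int_0^{V_T}\min(x,\zeta_T)\,dx\ge\frac12V_T\min(V_T,\zeta_T)$ and $d\ell/(Nn)\ge(NT)^{-1}$. So $V_T^2/(NT)\le C\Psi_d(v)\le C\Psi(v)$, and Theorems \ref{t1} and \ref{t2} finish the proof.
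\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t4}]
By the chain rule, the Kullback--Leibler divergence between the laws of the data under two paths in $\Theta(v)$ is at most $\frac12\kappa N\sum_{t\le T}\|\theta_t-\theta_t'\|^2$.

\emph{Step 1. A prior.} A \emph{cell} consists of $q$ coordinates and an amplitude $a$. Its value is drawn uniformly from the $4q$ vectors $\pm ae_k$, $\pm\frac12ae_k$, where $e_k$ runs over the unit vectors of these coordinates. Different cells use disjoint coordinates and are independent.

Take a set of ages, all at most $n$, with budget $r=\sum v_m>0$. Attach to it $k$ cells of amplitude
\[
a=\min(r/k,b),\qquad b=\{\log(4q)/(8\kappa Nn)\}^{1/2},
\]
where $b=\infty$ if $n=0$. Let $x$ be the sum of their values, and let the path change by $(v_m/r)x$ at each age $m$ in the set. Doing this for disjoint sets of ages gives a path in $\Theta(v)$, and $\theta_{T+1}$ is the sum of all cell values.

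Changing the value of one cell moves the path by at most $2a$ on at most $n$ sample dates. The divergence is therefore at most $2\kappa Nna^2\le\frac14\log(4q)$. Apply Fano's inequality conditionally on the other cells. Any rule, possibly randomized, misidentifies the cell with probability at least $1-\frac14-\log2/\log(4q)\ge\frac14$. The values of a cell are at least $a/2$ apart. So if the value nearest to $\check\theta$ is wrong, that cell contributes at least $a^2/16$ to $\|\check\theta-\theta_{T+1}\|^2$. Let $\mathcal A$ be the sum of $a^2$ over all cells. The $a^2$-weighted fraction of wrong cells lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Hence, under the prior,
\begin{equation}\label{bayes}
\P\big\{\|\check\theta-\theta_{T+1}\|^2\ge\mathcal A/128\big\}\ge1/7 .
\end{equation}
If at most $\bar k$ cells are available for a set of ages and $b<\infty$, the choice $k=\bar k\wedge\lceil r/b\rceil$ gives
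\begin{equation}\label{gain}
ka^2\ge\tfrac12\min(r^2,rb,\bar kb^2).
\end{equation}

\emph{Step 2. Dyadic ages.} Let $r_j$ be the budget of the ages $2^j\le m<2^{j+1}$, $m\le T$, and let $b_j$ be the value of $b$ for $n=2^{j+1}$. Put
\[
\zeta_m^*=\{\log(4q)/(Nm)\}^{1/2},\qquad a_*=\max_{0\le m\le T}\min(V_m,\zeta_m^*).
\]
One cell attached to the ages $0,\ldots,m$, for the maximizing $m$, achieves $\mathcal A\ge ca_*^2$. We claim that for every $j_*\le\infty$,
\begin{equation}\label{dyad}
\sum_{m<2^{j_*}}v_m\min(V_m,\zeta_m^*)\le C\Big\{a_*^2+\sum_{j<j_*}r_j\min(r_j,b_j)\Big\}.
\end{equation}
Let $m_*$ be the first age with $V_m>\zeta_m^*$, or $T+1$ if there is none. The terms with $m<m_*$ add up to at most $V_{m_*-1}^2\le a_*^2$. The other terms, if any, add up to at most $C\sum r_jb_j$, the sum being over $j<j_*$ with $2^{j+1}>m_*$. Now $r_jb_j\le r_j\min(r_j,b_j)+b_j^2$, and the sum of $b_j^2$ over these $j$ is at most $C(\zeta_{m_*}^*)^2\le Ca_*^2$. This proves \eqref{dyad}. Since $V_m\le\kappa$, we also have
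\begin{equation}\label{logs}
\min(V_m,\zeta_m)\le\kappa\{1\vee(\ell/\log(4q))^{1/2}\}\min(V_m,\zeta_m^*).
\end{equation}

\emph{Step 3. Parts (i) and (ii).} For (i), use all dyadic sets at once, with $\lceil r_j/b_j\rceil$ cells for the $j$-th. As $b_j\ge(16\kappa NT)^{-1/2}$, there are at most $C_1\sqrt{NT}$ cells for any $q$, where $C_1=C_1(\kappa)$. We may therefore take $q=\lfloor d/(C_1\sqrt{NT})\rfloor$, and then $\log(4q)\ge c\ell$. By \eqref{gain}--\eqref{logs}, either this prior or the one-cell prior has $\mathcal A\ge c\Psi(v)$. Since $R(\check\theta)\ge\kappa^{-1}\|\check\theta-\theta_{T+1}\|^2$, \eqref{bayes} proves (i).

For (ii), take $q=1$ and use one dyadic set at a time with $\bar k=d$. Let $\mathcal A_*$ be the largest value of $\mathcal A$ among these priors and the one-cell prior. Let $j_*$ be the first $j$ with $r_j>db_j$, or $\infty$ if there is none. By \eqref{gain}, $r_j\min(r_j,b_j)\le2\mathcal A_*$ for $j<j_*$. There are at most $C\ell$ dyadic sets, so \eqref{dyad} and \eqref{logs} give
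\[
\sum_{m<2^{j_*}}v_m\min(V_m,\zeta_m)\le C\ell^{3/2}\mathcal A_* .
\]
If $j_*<\infty$, then $n=2^{j_*}\le T$, and \eqref{gain} also gives $d\ell/(Nn)\le C\ell\mathcal A_*$. In both cases $\Psi_d(v)\le C\ell^{3/2}\mathcal A_*$, which proves (ii).

\emph{Step 4. Part (iii).} In Example \ref{ex}, $Z_{T+1}$ is a linear function of a centred Gaussian vector that is independent of the path and of the rest of the data. Draw $\theta'$ from the posterior distribution of $\theta_{T+1}$. Then $x=\theta'-\theta_{T+1}$ is independent of $Z_{T+1}$, and \eqref{bayes} applies to $\theta'$. Given $x$, $N^{-1}\|Z_{T+1}x\|^2$ is a non-negative Gaussian quadratic form with mean at least $\|x\|^2/2$. By the Paley--Zygmund inequality it is at least half its mean with probability at least $1/12$. So $N^{-1}\|Z_{T+1}x\|^2\ge\mathcal A/512$ with probability at least $1/84$. On this event, any forecast has loss at least $\mathcal A/2048$ for one of $\theta'$ and $\theta_{T+1}$. These two vectors are exchangeable given the data, which proves (iii).
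\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t5}]
Write $Y_t=(z_t^\top,y_t^\top)^\top$ and let $\Pi$ be the cyclic shift on $\mathbb R^p$. Then
\[
y_t=X_t\theta_t+\eta_t,\qquad X_t=(\Pi z_{t-1},\ldots,\Pi^Kz_{t-1}),
\]
where all $z_t$ and $\eta_t$ are independent $\mathsf N(0,I_p)$ vectors. Let $\wh G_t=X_t^\top X_t/p$, $h_*=(K/(NT))^{1/(2s+1)}$ and $\psi=h_*^s$, so that $\psi^2=K/(NTh_*)$. Take
\[
\theta_t=\theta^\circ+f_te_1,\qquad\theta^\circ=\frac1{4K}(0,1,\ldots,1)^\top,\qquad f_t=\frac14\Big(h_*-\frac{T+1-t}T\Big)_+^s .
\]
This path has the stated properties. For $h\in\mathcal H$, write $b=Th$ and $\sigma=(Nb)^{-1/2}\le1/K$. There are at most $T$ bandwidths, and each event below fails with probability $o(1/T)$. So all bounds hold uniformly in $h$ with probability tending to one.

\emph{Step 1. The Gram matrices.} Let $(a_t)$ be non-random, supported on at most $b+1$ dates, with $|a_t|\le C/b$. The matrix $\sum_ta_t(\wh G_t-I)$ is symmetric Toeplitz. Since $2K\le p$, it is a principal submatrix of the $p\times p$ symmetric circulant matrix with the same entries at lags $|j|<K$ and zeros at other lags. The eigenvalues of the latter are
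\[
\frac1p\sum_ta_t\big(z_{t-1}^\top H_iz_{t-1}-\mathrm{tr}H_i\big),\qquad H_i=\sum_{|j|<K}\cos(2\pi ij/p)\,\Pi^j,\quad1\le i\le p .
\]
Here $\|H_i\|_\op\le2K$ and $\|H_i\|_{\sf F}^2\le2Kp$. As $K\ell=o(N)$, \eqref{hw} gives
\begin{equation}\label{gram}
\Big\|\sum_ta_t(\wh G_t-I)\Big\|_\op\le C\sigma\sqrt{K\ell}=o(1).
\end{equation}
The same argument for a single date gives $\wh G_{T+1}\succeq I/2$. Thus $L(Z_{T+1}\vartheta)\ge\|\vartheta-\theta_{T+1}\|^2/4$ for all $\vartheta$.

\emph{Step 2. Averaging only shrinks.} Let $\mathcal K_t=\mathcal K((t-T)/b)$, and let $\phi_t$ be the vector of powers of $(t-T)/b$ used in the local fit, with first entry one. For $b\ge b_0$, the Riemann sum $\Omega=b^{-1}\sum_t\mathcal K_t\phi_t\phi_t^\top$ has eigenvalues bounded away from zero. Let $\omega_t$ be the first entry of $b^{-1}\mathcal K_t\Omega^{-1}\phi_t$. Then $\sum_t\omega_t=1$, $|\omega_t|\le C/b$ and $\sum_t\omega_t^2\asymp1/b$.

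The normal equations of candidate $S$ are obtained by restricting
\[
\wh\Omega=\frac1b\sum_t\mathcal K_t\,\phi_t\phi_t^\top\otimes\wh G_t,\qquad\wh r=\frac1{bp}\sum_t\mathcal K_t\,\phi_t\otimes X_t^\top y_t
\]
to the layers in $S$. By \eqref{gram}, $\|\wh\Omega-\Omega\otimes I\|_\op\le C\sigma\sqrt{K\ell}$. Apply \eqref{gram} also to the weights multiplied by $f_t/\psi$, and to $b$ times the squared weights. The first application bounds the signal part of $\wh r$ by $C(K^{-1/2}+\psi)$. The second shows that, given $(z_t)$, the noise part is Gaussian with variance at most $C\sigma^2I$. Its norm is then at most $C\sigma\sqrt K\le CK^{-1/2}$, except with probability $e^{-K}$. Hence $\|\wh r\|\le C(K^{-1/2}+\psi)=o(\ell^{-1/2})$.

It follows that, uniformly in $S$, $\wh\theta^{S,h}$ is within $o(\sigma\sqrt K)$ in Euclidean norm of the restriction to $S$ of $p^{-1}\sum_t\omega_tX_t^\top y_t$. By \eqref{gram} again, this last vector is within $o(\sigma\sqrt K)$ of
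\[
\bar\theta=\theta^\circ+\bar fe_1+\xi,\qquad\bar f=\sum_t\omega_tf_t,\qquad\xi=\frac1p\sum_t\omega_tX_t^\top\eta_t .
\]
Given $(z_t)$, $\xi$ is centred Gaussian with variance between $c\sigma^2I$ and $C\sigma^2I$. Consequently, every convex combination of the $\wh\theta^{S,h}$ is within $o(\sigma\sqrt K)$ of $D\bar\theta$, for some diagonal matrix $D$ with entries in $[0,1]$.

\emph{Step 3. Long windows.} At most $Th_*$ sample dates have $f_t>0$, so $|\bar f|\le C\psi h_*/h$. Choose $C_0$ such that $|\bar f|\le\psi/16$ when $h>C_0h_*$. For these bandwidths, $\sigma\sqrt K\le C\psi$ and $|\xi_1|\le C\sigma\sqrt\ell\le\psi/16$. The first coordinate of $D\bar\theta$ is then at most $\psi/8$, whereas $f_{T+1}=\psi/4$. The estimation error is at least $\psi/8-o(\psi)$.

\emph{Step 4. Short windows.} Let $h\le C_0h_*$, so that $\sigma\sqrt K\ge c\psi$. For $k\ge2$ we have $(D\bar\theta)_k\le\max(0,\theta_k^\circ+\xi_k)$ and $\theta_k^\circ\ge\sigma/4$. Therefore, for every $D$,
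\[
\|D\bar\theta-\theta_{T+1}\|\ge F(\xi):=\Big[\sum_{k\ge2}\min\{\sigma/4,(-\xi_k)_+\}^2\Big]^{1/2}.
\]
The function $F$ is 1-Lipschitz. By the Cauchy--Schwarz inequality, its conditional mean is at least
\[
K^{-1/2}\sum_{k\ge2}\E\big[\min\{\sigma/4,(-\xi_k)_+\}\mid(z_t)\big]\ge c\sigma\sqrt K .
\]
Gaussian concentration gives $F(\xi)\ge c\sigma\sqrt K/2$, except with probability $e^{-c'K}$. The estimation error is again at least $c\psi$. Together with Step 1, this proves the theorem.
\end{proof}

\end{document}
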